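# When Can Sharp Generalization Bounds Be Computed? A Trichotomy for Selection Diagrams under Bounded Mechanism Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial and its target population can differ in several mechanisms at once, such as the prevalence of a moderator, adherence, and the outcome itself. When only the outcome mechanism shifts, with likelihood ratio between $\Lambda^{-1}$ and $\Lambda$, sharp bounds on the target average treatment effect are obtained by sorting. We determine what happens for every selection diagram over the variables recorded in the trial. Two d-separation tests on pairs of shifted nodes divide the diagrams into three types, the same for every $\Lambda>1$. In the first type, repeated sorting gives the sharp bounds exactly. In the second, exact computation is NP-hard, but any fixed accuracy is attainable in polynomial time. In the third, it is NP-hard even to come within a constant multiple of $(1-\Lambda^{-1})^2$. A simple sum of sorted bounds attains that order of error as $\Lambda\downarrow1$. The hardness results hold for each fixed diagram as the variables take more values.

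## 1 Introduction

Randomization identifies a treatment effect for the people who enter a trial. Carrying that effect to another population requires assumptions about what the two populations share. Asiaee, Pal, Beck and Huling (2026) allow the conditional outcome distribution to change by a likelihood ratio in $[\Lambda^{-1},\Lambda]$. They show that the worst case inflates one tail of the outcome distribution, so the sharp bounds can be found by sorting.

The outcome is seldom the only mechanism in doubt. A moderator may be recorded in the trial but not in the target (Nguyen et al., 2018), and adherence may differ in routine care. Selection diagrams (Pearl and Bareinboim, 2011) are the standard way to state which mechanisms may differ and which variables each one depends on. It is natural to bound the likelihood ratio of every mechanism that the diagram marks.

The diagram can matter a great deal. Suppose two moderators $Z_1,Z_2$ are independent random signs in the trial, both may shift, and the treatment effect is $Z_1Z_2$. If they remain independent in the target, the sharp upper bound is $(1-\Lambda^{-1})^2$. If $Z_2$ may depend on $Z_1$, it is $1-\Lambda^{-1}$, which is three times as large at $\Lambda=1.5$.

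The diagram also creates a difficulty. Each worst-case mechanism still inflates the values with the highest score, but that score depends on how the other mechanisms shift. We determine exactly when this circularity can be resolved. Our contributions are the following.

- **A complete classification.** Every pair of shifted nodes is *serial*, *parallel* or *entangled*. The worst pair decides whether the sharp bounds can be computed exactly, only approximately, or not even approximately (Theorem 4).

- **An approximation scheme.** We give a polynomial-time approximation scheme for every diagram without an entangled pair. It allows any arrangement of serial and parallel pairs, with arbitrarily overlapping parent sets.

- **The best attainable error in the remaining diagrams.** Adding one-node bounds is accurate to order $(\Lambda-1)^2$ in every diagram (Proposition 5). A single entangled pair makes this order optimal among polynomial-time methods, unless $\mathrm P=\mathrm{NP}$.

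## 2 Related work

**Generalizability and transportability.** Bareinboim and Pearl (2012) give a complete criterion for point identification from a selection diagram. Jalaldoust, Bellot and Bareinboim (2024) bound target quantities when the marked mechanisms change arbitrarily. Felekis et al. (2026) derive error certificates for perturbed mechanisms through causal abstractions.

**Sensitivity analysis and sharp bounds.** Likelihood-ratio restrictions and their threshold solutions are familiar from unmeasured confounding (Tan, 2006; Dorn and Guo, 2023). Wang (2026) combines the outcome-shift model with a confounding bound for quantile effects. Frauen, Melnychuk and Feuerriegel (2023) give recursive sharp bounds for a sequence of mediators, each of which may depend on all earlier variables. That structure belongs to our first type.

**Credal networks and influence diagrams.** Our model is a credal network (Cozman, 2000), and its worst case is a team decision problem. Inference in credal networks is NP-hard when the graph is part of the input (de Campos and Cozman, 2005; Mauá et al., 2014). Particular two-agent information structures are also known to be hard (Tsitsiklis and Athans, 1985; Papadimitriou and Tsitsiklis, 1986). Our first type corresponds to the soluble influence diagrams of Lauritzen and Nilsson (2001), studied also by Koller and Milch (2003). Its algorithm is their single policy updating. What is new here, to our knowledge, is the classification of every remaining fixed diagram, including the exact boundary of approximability.

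**Proof techniques.** Replacing a strategy by a best response to a small sample comes from work on dense optimization (Arora, Karger and Karpinski, 1999; Frieze and Kannan, 1999). We show that this step can be repeated inside a Bayesian network whose law need not be dense. Our reductions use the encoding of MAX-CUT by Alon and Naor (2006). Passing random keys along an open path adapts the constructions used to prove completeness of d-separation (Geiger, Verma and Pearl, 1990).

## 3 Problem Formulation and Notation

### 3.1 The trial and the target

Let $G$ be a directed acyclic graph on a set $\mathcal V$ of finitely valued variables. For $B\subseteq\mathcal V$, write $V_B$ for the corresponding random vector and $\mathrm{an}(B)$ for the set of ancestors of $B$, including $B$. Write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family.

The treatment $A\in\{-1,+1\}$ is a root. Its proper descendants are *post-treatment*, and each has $A$ as a parent, so shifts may differ by arm as in Asiaee et al. (2026). The other nodes besides $A$ are *baseline*. The outcome $Y\in[-1,1]$ is post-treatment. We delete all nodes that are not ancestors of $Y$.

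**Assumption 1.** Both populations follow causal Bayesian networks on $G$. The trial records all variables and identifies its kernels. The target sample identifies the law of a set $X$ of baseline nodes with $\mathrm{an}(X)=X$.

The *reference kernel* $f_v(\cdot\mid x_{\mathrm{pa}(v)})$ is the target kernel for $v\in X$, a fair coin for $v=A$, and the trial kernel otherwise. Let $P^0=\prod_v f_v$, with expectation $\mathbb E^0$, and put $\tilde Y=2AY$. The usual transported effect is $\tau^0=\mathbb E^0\tilde Y$.

A *selection diagram* is $G$ together with a set $\mathcal S\subseteq\mathcal V\setminus(X\cup\{A\})$ of *shifted* nodes. Let $m=|\mathcal S|$.

### 3.2 Separation

The moral graph joins any two members of a common family. We write $B\perp B'\mid C$ if every path from $B$ to $B'$ in the moral graph of $\mathrm{an}(B\cup B'\cup C)$ meets $C$, endpoints included. This is d-separation, extended to overlapping sets. When $B'=\{Y\}$, the relevant graph is the moral graph $G^{\rm mor}$ of all of $G$.

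We use the Markov properties of Bayesian networks and two further standard facts (Lauritzen, 1996; Shachter, 1998).

- *Contraction.* If $C\subseteq C'$, $B\perp C'\mid C$ and $B\perp B'\mid C'$, then $B\perp B'\cup C'\mid C$.
- *Open walks.* The statement $B\perp B'\mid C$ fails exactly when some walk from $B\setminus C$ to $B'\setminus C$ has all its colliders in $C$ and all its other vertices outside $C$.

## 4 Mechanism-Shift Sensitivity Model

### 4.1 The sensitivity model

**Definition 2 (Mechanism shift).** Fix $\Lambda\ge1$. The target kernel of $v\notin\mathcal S$ is $f_v$. The target kernel of $v\in\mathcal S$ is $r_vf_v$, where the ratio $r_v(x_{\mathrm{fa}(v)})$ is *admissible*:
$$
\Lambda^{-1}\le r_v\le\Lambda,\qquad \sum_{x_v}r_v(x_{\mathrm{fa}(v)})\,f_v(x_v\mid x_{\mathrm{pa}(v)})=1\quad\text{for every }x_{\mathrm{pa}(v)}.
$$

Taking $\mathcal S=\{Y\}$ and $\mathrm{pa}(Y)=X\cup\{A\}$ gives the outcome-shift model. In general the target average treatment effect is
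$$
\tau(r)=\mathbb E^0\Big[\tilde Y\prod_{v\in\mathcal S}r_v\Big].
$$
This is a continuous function on a compact convex set, so the identified set is an interval $[\tau^-,\tau^+]$. Replacing $Y$ by $-Y$ exchanges the endpoints, and we treat only $\tau^+$.

### 4.2 Classification of the sharp bounds

**Definition 3.** Two distinct shifted nodes $u,v$ are

- *serial* if one of them, say $u$, is an ancestor of the other and $\mathrm{fa}(u)\perp Y\mid\mathrm{fa}(v)$;
- *parallel* if neither is an ancestor of the other and $\mathrm{pa}(u)\perp\mathrm{pa}(v)\mid\mathrm{pa}(u)\cap\mathrm{pa}(v)$;
- *entangled* otherwise.

In a serial pair, the later mechanism sees everything about the earlier one that matters for the outcome. In a parallel pair, the inputs of the two mechanisms are dependent only through what both see.

For a fixed diagram and a fixed $\Lambda$, an *instance* lists the state spaces and the reference kernels, using rational numbers. Let $N$ be its length in bits.

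**Theorem 4 (Trichotomy).** *Fix a selection diagram and a rational $\Lambda>1$. Exactly one of the following cases applies.*

**(I)** *Every pair is serial. Then Algorithm 1 computes $\tau^+$ exactly in polynomial time, with $m$ rounds of sorting.*

**(II)** *No pair is entangled and some pair is parallel. Then a deterministic algorithm finds an admissible $r$ with $\tau(r)\ge\tau^+-\varepsilon$ in time $N^{\mathrm{poly}(1/\varepsilon)}$. Computing $\tau^+$ is NP-hard, and additive error $\varepsilon$ cannot be attained in time $\mathrm{poly}(N,1/\varepsilon)$ unless $\mathrm P=\mathrm{NP}$.*

**(III)** *Some pair is entangled. Then it is NP-hard to compute $\tau^+$ within additive error*
$$
\varepsilon_0=\frac{(1-\Lambda^{-1})^2}{1000\,m}.
$$

*The hardness statements remain true when all reference kernels are strictly positive.*

The algorithms are analyzed in Appendix A.1, and hardness is proved in Appendix A.2. The type of a diagram is found with at most $\binom m2$ separation queries.

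Asiaee et al. summarize robustness by the smallest $\Lambda$ at which the identified set contains zero. In types II and III, even deciding whether it contains zero is NP-hard under Turing reductions. Indeed, our hard instances have a constant control outcome, and bisection on that constant would recover $\tau^+$.

## 5 Computation and Estimation

### 5.1 A greedy algorithm

Given a probability vector $f$ and a score $Q$, define $\mathrm{Sort}(f,Q)$ as follows. Start from $r\equiv\Lambda^{-1}$, and raise entries toward $\Lambda$ in decreasing order of $Q$ until $\sum fr=1$. The result maximizes $\sum frQ$ over admissible $r$. This is the fractional knapsack rule used by Asiaee et al. (2026).

> **Algorithm 1 (type I).** Start with $P=P^0$ and visit the nodes $v\in\mathcal S$ in reverse topological order.
> 1. Compute $Q_v=\mathbb E_P[\tilde Y\mid V_{\mathrm{fa}(v)}]$.
> 2. For each parent configuration, set $r_v=\mathrm{Sort}(f_v,Q_v)$.
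> 3. Replace $f_v$ by $r_vf_v$ in $P$.
>
> Return $\mathbb E_P\tilde Y$. Scores on null events may be chosen arbitrarily.

### 5.2 An approximation scheme

In type II, the score of a last shifted node $v$ depends on the unknown ratios of the nodes $u$ parallel to it. We approximate that score from a few simulated configurations. The parallel condition lets us couple the simulations so that the required values of $r_u$ depend only on the common parents of $u$ and $v$.

We can therefore replace the unknown $r_v$ by unknown tables with short entries, indexed by those common parents. The main step of the proof shows that the tables are again serial or parallel to everything that remains. They can then be eliminated in the same way. Adding $\varepsilon$ to the output gives a valid upper bound.

### 5.3 Bounds for every diagram

Let $\delta_v=\max_{r_v}\mathbb E^0[\tilde Y(r_v-1)]$ be the largest increase obtainable by shifting $v$ alone. It takes one round of sorting to compute.

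**Proposition 5.** *Let $\chi=(\Lambda-1)^2/\Lambda$. In every diagram,*
$$
\Big|\tau^+-\tau^0-\sum_{v\in\mathcal S}\delta_v\Big|\le \mathrm{sd}_{P^0}(\tilde Y)\,\sqrt{(1+\chi)^m-1-m\chi}.
$$

The proof is in Appendix A.3. For a fixed diagram and $1<\Lambda\le2$, the right side is $O((\Lambda-1)^2)$. Unless $\mathrm P=\mathrm{NP}$, the best worst-case error of a polynomial-time method in type III is therefore of exact order $(\Lambda-1)^2$.

### 5.4 Consistency

**Proposition 6.** *If every row of every reference kernel changes by at most $\delta$ in $\ell_1$, then $\tau^+$ changes by at most $4\Lambda|\mathcal V|\delta$.*

Empirical kernels therefore give root-$n$ consistent bounds when every parent configuration has positive probability.

Normalizing within each parent configuration is essential. The sample algorithm of Asiaee et al. normalizes once per arm, and its limit can be wider than the sharp interval. For example, let $X$ be a fair bit in both populations and let $Y=X$ in both arms. The identified set is $\{0\}$, whereas their sample endpoints converge to $\pm(1-\Lambda^{-1})$.

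**Corollary 7.** *Every type III diagram has a family of instances on which $\mathrm{poly}(N)$ records determine $\tau^+$ within $\varepsilon_0$ with probability at least $2/3$. No polynomial-time estimator achieves this from polynomially many records unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Both results are proved in Appendix A.4.

## 6 Examples

In the table, $Z$ denotes a moderator recorded only in the trial and $M$ a post-treatment variable. Arrows out of $A$ are omitted. Any pair containing $Y$ is serial, so shifting $Y$ never changes the type.

| Setting | Graph | Shifted besides $Y$ | Type |
|---|---|---|---|
| Outcome shift | $X\to Y$ | none | I |
| Moderator and adherence | complete, in the order $X,Z,M,Y$ | $Z,M$ | I |
| Markov follow-up | $X\to M_1\to M_2\to Y$ | $M_1,M_2$ | I |
| Moderators with the same causes | $Z_1\leftarrow X\to Z_2$, all pointing to $Y$ | $Z_1,Z_2$ | II |
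| Moderators with different, dependent causes | $Z_1\leftarrow X_1\to X_2\to Z_2$, all pointing to $Y$ | $Z_1,Z_2$ | III |
| Follow-up with a lasting baseline effect | $X\to M_1\to M_2\to Y$ and $X\to Y$ | $M_1,M_2$ | III |

Adding arrows into shifted nodes enlarges the model and so preserves validity. Theorem 4 shows which independence assumptions must be given up to regain tractability. In the last row, adding $X\to M_2$ restores type I.

## 7 Conclusion and Future Work

Sorting gives sharp generalization bounds when the shifted mechanisms are pairwise serial. Parallel pairs make exact computation hard but leave approximation possible. One entangled pair makes approximation hard as well.

**Discussion and future work.** The results concern worst cases over finite state spaces. The exponent in the approximation scheme is large, so the scheme establishes tractability without being a practical method. We have not treated hidden variables shared by several mechanisms, or post-treatment shifts constrained to agree across arms. Classifying those models remains open.

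## Appendix A Proofs

Constants in $O(\cdot)$ may depend on the diagram and on $\Lambda$.

### A.1 Proof of Theorem 4: the algorithms

Assume that no pair is entangled.

**Step 1 (states and invariants).** At each stage, some shifted nodes are *free* and the others are *fixed*. There is also a list of *tables*. A table has a *scope* $C\subseteq\mathcal V$ and is an unknown function $\lambda$ from the values of $V_C$ to bit strings of a given length.

Each fixed node $v$ has a known rule. The rule maps $x_{\mathrm{pa}(v)}$, together with the entries $\lambda(x_C)$ of the tables with $C\subseteq\mathrm{pa}(v)$, to an admissible ratio for that parent configuration.

Free nodes and tables are called *items*. For a table $I$ with scope $C$, put $\mathrm{pa}(I)=\mathrm{fa}(I)=C$. Any choice of ratios for the free nodes and contents for the tables gives an admissible $r$. The *value* of the state is the largest $\tau(r)$ so obtained. Initially all shifted nodes are free, there are no tables, and the value is $\tau^+$.

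Write $I\prec J$ if $I$ is a free node in $\mathrm{an}(\mathrm{pa}(J))$. Distinct items are *unrelated* if neither precedes the other. A shifted node is *terminal* if it lies in $\mathrm{an}(\mathrm{pa}(J))$ for no item $J$. We maintain three properties, which hold initially by Definition 3.

- **(H0)** Every fixed node is terminal. Every table has its scope inside $\mathrm{pa}(v)$ for some terminal $v$.
- **(H1)** If $I\prec J$, then $\mathrm{fa}(I)\perp Y\mid\mathrm{fa}(J)$.
- **(H2)** If $I,J$ are unrelated, then $\mathrm{pa}(I)\perp\mathrm{pa}(J)\mid\mathrm{pa}(I)\cap\mathrm{pa}(J)$.

For unrelated items, $\mathrm{fa}(I)\cap\mathrm{fa}(J)=\mathrm{pa}(I)\cap\mathrm{pa}(J)$. A node is separated from its nondescendants by its parents, so (H2) and contraction give
$$
\mathrm{fa}(I)\perp\mathrm{fa}(J)\mid\mathrm{pa}(I)\cap\mathrm{pa}(J).\tag{1}
$$

Property (H0) has the following consequence.

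> **(P)** Let $J$ be an item. Let $I$ be a fixed node, or an item other than $J$ with $I\not\prec J$. Then every $w\in\mathrm{fa}(I)\setminus\mathrm{fa}(J)$ has a directed path to $Y$ that avoids $\mathrm{fa}(J)$.

Indeed, $\mathrm{fa}(I)\subseteq\mathrm{fa}(v)$ for some node $v\notin\mathrm{an}(\mathrm{pa}(J))$. If $v=J$, there is nothing to prove. Otherwise neither $v$ nor any of its descendants lies in $\mathrm{fa}(J)$, and $w$ is $v$ or a parent of $v$.

**Step 2 (closure under common parents).**

**Lemma 8.** *Let $D,J$ be unrelated items, and suppose that $D$ precedes no item. Adding a table $L$ with scope $C=\mathrm{pa}(D)\cap\mathrm{pa}(J)$ preserves (H0)–(H2).*

*Proof.* Since $C\subseteq\mathrm{pa}(D)$, no node ceases to be terminal. If $D$ is a node, it is terminal. If $D$ is a table, its scope already satisfies (H0). So (H0) holds.

For (H1), let $E\prec L$. Then $E\prec D$ and $E\prec J$. Suppose a path in $G^{\rm mor}$ from $\mathrm{fa}(E)$ to $Y$ avoids $C$. By (H1) it meets $\mathrm{fa}(D)\cup\mathrm{fa}(J)$. Its first vertex $w$ in this union belongs to exactly one of the two families. Continuing from $w$ along the path given by (P) reaches $Y$ while avoiding the other family. This contradicts (H1).

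For (H2), let $E\not\prec L$. We must prove
$$
\mathrm{pa}(E)\perp C\mid\mathrm{pa}(E)\cap C.\tag{2}
$$
This is trivial if $C\subseteq\mathrm{pa}(E)$, and in particular if $E\in\{D,J\}$. There are four other cases.

*(a) $J\prec E$.* A node of $C\setminus\mathrm{fa}(E)$ would lie in $\mathrm{fa}(J)$. By (P) for the pair $(D,E)$, it would reach $Y$ while avoiding $\mathrm{fa}(E)$, contrary to (H1). Thus $C\subseteq\mathrm{fa}(E)$. Since $E\not\prec L$, we have $C\subseteq\mathrm{pa}(E)$.

*(b) $E$ precedes both $D$ and $J$.* Since $E\notin\mathrm{an}(C)$, the directed paths from $E$ to $\mathrm{pa}(D)$ and to $\mathrm{pa}(J)$ avoid $C$. This contradicts (H2) for $D,J$, so the case does not occur.

*(c) $E$ precedes one of them, say $K$, and is unrelated to the other, $K'$.* By (P) for $(K',K)$ and (H1) for $(E,K)$, we have $\mathrm{fa}(E)\cap\mathrm{fa}(K')\subseteq\mathrm{fa}(K)$. Hence $\mathrm{pa}(E)\cap\mathrm{pa}(K')=\mathrm{pa}(E)\cap C$. Now (2) follows from (H2) for $E,K'$, because $C\subseteq\mathrm{pa}(K')$.

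*(d) $E$ is unrelated to both.* Put $T=\mathrm{pa}(E)\cap\mathrm{pa}(D)$. By (H2),
$$
T\perp\mathrm{pa}(J)\mid C\qquad\text{and}\qquad T\perp\mathrm{pa}(J)\mid\mathrm{pa}(E)\cap\mathrm{pa}(J).
$$
Both statements concern the moral graph of $\mathrm{an}(T\cup\mathrm{pa}(J))$. They say that a path from $T$ first enters $\mathrm{pa}(J)$ inside both conditioning sets, hence inside $\mathrm{pa}(E)\cap C$. Therefore $C\perp T\mid\mathrm{pa}(E)\cap C$. Property (H2) for $E,D$ gives $C\perp\mathrm{pa}(E)\mid T$. Contraction now yields (2). ∎

**Step 3 (a coupled sampler).**

**Lemma 9.** *Let $F\subseteq\mathcal V$. There is a random map $\Phi$ from the values $x$ of $V_F$ with positive probability to full configurations, such that:*

1. *$\Phi(x)\sim P^0(\cdot\mid V_F=x)$ for each $x$;*
2. *if $B\perp F\mid B\cap F$, then $\Phi(x)_B$ depends on $x$ only through $x_{B\cap F}$;*
3. *$\Phi$ has $N^{O(1)}$ possible realizations, which can be listed in polynomial time.*

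*Proof.* Remove $F$ from the moral graph of $\mathrm{an}(F)$. Given $V_F=x$, the remaining components are independent, and the law of each depends only on its neighbours in $F$. Draw each component by inverting its conditional distribution function at its own uniform variable. Then draw the nodes outside $\mathrm{an}(F)$ from their kernels in topological order, again by inversion. Use the same uniforms for every $x$. This gives property 1.

By construction, a coordinate $w\notin F$ can depend on $x_c$ only if the moral graph of $\mathrm{an}(F\cup\{w\})$ has a path from $w$ to $c$ that meets $F$ only at $c$. For $w\in B$, the assumed separation forces $c\in B\cap F$. This gives property 2.

There are at most $|\mathcal V|$ uniforms. Each matters only through its position among $N^{O(1)}$ computable breakpoints, which gives property 3. ∎

**Step 4 (the score of an item).** Number the nodes topologically, and give an item $I$ the weight $\sum_{w\in\mathrm{pa}(I)}2^{w}$. Concatenate tables with equal scopes. Choose an item $D$ of largest weight, preferring nodes to tables in ties. Then $D$ precedes no item, because $D\prec J$ would make $J$ heavier.

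Let $\mathcal J$ be the set of items unrelated to $D$, and put $F=\mathrm{fa}(D)$. Define
$$
W=\prod_{u\prec D}r_u,\qquad \Psi=\tilde Y\prod_{v\in\mathcal S:\ v\ne D,\ v\not\prec D}r_v .
$$
Let $R$ be the set of nodes joined to $Y$ in $G^{\rm mor}$ by a path avoiding $F$. By (P), $\Psi$ is a function of $V_{R\cup F}$. By (H1), $W$ is a function of $V_{\mathcal V\setminus R}$. Hence $W$ and $\Psi$ are independent given $V_F$ under $P^0$.

Put $\pi(z)=\mathbb E^0[W\,\mathbf 1\{V_{\mathrm{pa}(D)}=z\}]$. This is a probability vector that does not depend on the choice made for $D$. If $D$ is a node, then $W$ involves only proper ancestors of $D$, and so
$$
\tau(r)=\sum_z\pi(z)\sum_{x_D}f_D(x_D\mid z)\,r_D(z,x_D)\,Q(z,x_D),\qquad Q(x)=\mathbb E^0[\Psi\mid V_F=x].\tag{3}
$$
If $D$ is a table, let $\Psi_\ell$ be $\Psi$ with the entry of that table replaced by the string $\ell$. Then
$$
\tau(r)=\sum_x\pi(x)\,Q(x,\lambda_D(x)),\qquad Q(x,\ell)=\mathbb E^0[\Psi_\ell\mid V_F=x].\tag{4}
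$$

In type I, $D$ is always the last free node and $\mathcal J$ is empty. The score $Q$ is then known. It equals the score in Algorithm 1, because no fixed node is an ancestor of $D$. By (3), $\mathrm{Sort}(f_D,Q)$ is optimal whatever the earlier ratios are. Fixing it does not change the value, and induction proves part (I).

**Step 5 (eliminating an item).** In general, let $b$ bound the current length of table entries. Take independent copies $\Phi_1,\dots,\Phi_k$ of the sampler for $F$. Fix choices for all items that attain the value of the state.

Estimate $Q$ by the average $\hat Q$ of $\Psi$, or of $\Psi_\ell$, over $\Phi_1(x),\dots,\Phi_k(x)$. In this average, round the ratios of the free nodes down to multiples of $\eta$. Apart from known quantities, $\hat Q$ uses only the following lists, one for each $J\in\mathcal J$:

- if $J$ is a node, the $k$ rounded values $r_J(\Phi_t(x)_{\mathrm{fa}(J)})$;
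- if $J$ is a table, the $k$ entries $\lambda_J(\Phi_t(x)_{\mathrm{fa}(J)})$.

By (1) and Lemma 9, the list for $J$ depends on $x$ only through its coordinates in $\mathrm{pa}(D)\cap\mathrm{pa}(J)$. Introduce a new table with that scope, whose entries range over all possible lists. The formula for $\hat Q$ now defines a known function of $x$, of $\ell$ if present, and of the new table entries.

If $D$ is a node, fix it with the rule $\mathrm{Sort}(f_D,\hat Q)$. If $D$ is a table, substitute a maximizer of $\ell\mapsto\hat Q(x,\ell)$ for its entry in every rule, and delete it. On null configurations make any admissible choice.

The new scopes lie in $\mathrm{pa}(D)$, so all rules have the required form. The invariants are preserved: add the new tables one at a time by Lemma 8, and then remove $D$ from the items. The new state depends on $\Phi_1,\dots,\Phi_k$ but not on the optimal choices.

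To bound the loss in value, keep the optimal choices for the other items and fill the new tables with the true lists. By (3) and (4), the loss is at most
$$
\Lambda\sum_{z,x_D}\pi(z)f_D(x_D\mid z)\,|\hat Q-Q|(z,x_D)\qquad\text{or}\qquad 2\sum_x\pi(x)\max_\ell|\hat Q-Q|(x,\ell),
$$
respectively. We have $|\Psi|\le2\Lambda^m$, rounding changes $\Psi$ by $O(\eta)$, and $\ell$ takes at most $2^b$ values. Hoeffding's maximal inequality therefore bounds the expected loss by
$$
O\big(\sqrt{(b+1)/k}+\eta\big).
$$
Some realization of $(\Phi_1,\dots,\Phi_k)$ has a loss no larger than this.

**Step 6 (termination).** The largest weight never increases. When a table is eliminated, every other item is strictly lighter, so all new scopes are proper subsets of its scope. That scope never returns. Hence no item remains after at most $m+2^{|\mathcal V|}$ steps.

Take $k=O((b+1)/\varepsilon^2)$ and $\eta$ a small multiple of $\varepsilon$, so that each step loses at most $\varepsilon/(m+2^{|\mathcal V|})$. One step increases the entry length to $O(k(b+\log(2/\varepsilon)))$. Since the number of steps is bounded, $b$ and $k$ remain polynomial in $1/\varepsilon$.

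At every step, enumerate all $N^{O(k)}$ realizations of the samplers. The resulting search tree has $N^{\mathrm{poly}(1/\varepsilon)}$ leaves. Each leaf is an explicit admissible $r$, and some leaf satisfies $\tau(r)\ge\tau^+-\varepsilon$. Evaluate $\tau(r)$ exactly at every leaf and return the best. ∎

### A.2 Proof of Theorem 4: hardness

Put
$$
\rho=\frac1{\Lambda+1},\qquad\kappa=\Lambda-\Lambda^{-1},\qquad\beta=\rho\kappa=1-\Lambda^{-1}.
$$

In our instances each node stores a tuple of coordinates, and unused nodes are constant. Each coordinate is either drawn at random or computed from the parents. Admissible ratios preserve supports, so they preserve all deterministic relations.

A *coin* $s$ takes the values $1,-1,0$ with probabilities $\rho,\rho,1-2\rho$. Any function $r$ with values in $[\Lambda^{-1},\Lambda]$ satisfies $|\mathbb E[s\,r(s)]|\le\beta$. Both extremes are attained by admissible ratios, which equal $\Lambda$ on one sign and $\Lambda^{-1}$ elsewhere.

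Let $H$ be a loopless multigraph with arbitrarily oriented edges. Let $q_1$ be a uniform edge and $q_2$ a uniform endpoint of it. Set $g(q_1,q_2)=1$ at the head and $-1$ at the tail. Write $\mathrm{cut}(H)$ for the largest fraction of edges in a cut. Optimizing first over $\sigma$ shows that
$$
\max_{|\sigma|,|\sigma'|\le1}\mathbb E\big[g(q_1,q_2)\,\sigma(q_1)\,\sigma'(q_2)\big]=\mathrm{cut}(H).\tag{5}
$$
Håstad (2001) proved that approximating $\mathrm{cut}(H)$ within any factor below $17/16$ is NP-hard. Since $\mathrm{cut}(H)\ge1/2$, so is approximating it within additive error $1/100$.

**Step 1 (reduction to two shifted nodes).**

**Lemma 10.** *Let $u,v\in\mathcal S\setminus\{Y\}$ be distinct. Consider an instance in which no kernel depends on $A$ and $Y$ is a function of its parents. Let $\mu$ be the largest mean of $Y$ when only $u$ and $v$ shift, and put $\mathcal W=\mathcal S\setminus\{u,v,Y\}$. One can construct in polynomial time an instance of the full diagram with*
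$$
\tau^+=\frac{\mu+2|\mathcal W|\Lambda\rho}{2m}.
$$

*Proof.* Give each $w\in\mathcal W$ an extra independent bit $d_w\sim\mathrm{Bernoulli}(\rho)$, and copy it along a directed path to a parent of $Y$. The new outcome is $(Y+2\sum_w d_w)/(2m)$ under treatment and $0$ under control. It is deterministic given its parents, so shifting it has no effect. We work in the treated arm.

The ratio $r_w^*=\Lambda^{2d_w-1}$ is admissible and gives $d_w$ mean $\Lambda\rho$. It leaves the original coordinates unchanged, so the stated value is attainable.

Conversely, let $P$ be any admissible law. Let $P^*$ replace $r_w$ by $r_w^*$ for every $w\in\mathcal W$. Any admissible $r_w$ is at most $r_w^*$ where $d_w=1$ and at least $r_w^*$ where $d_w=0$. The total variation distance between the two kernels is therefore $\Lambda\rho-P(d_w=1\mid V_{\mathrm{pa}(w)})$. Coupling the two laws in topological order gives
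$$
\mathbb E_PY\le\mathbb E_{P^*}Y+2\sum_{w\in\mathcal W}\big(\Lambda\rho-\mathbb E_Pd_w\big).
$$
Under $P^*$, conditionally on all the bits, the original coordinates follow an admissible law in which only $u$ and $v$ shift. Thus $\mathbb E_{P^*}Y\le\mu$, which proves the upper bound. ∎

A pair that is not serial never contains $Y$. It therefore suffices to construct instances in which only that pair shifts.

**Step 2 (a parallel pair).** Let $u$ draw a uniform edge $q_1$ and a coin $s_1$. Let $v$ independently draw a uniform vertex $q_2$ and a coin $s_2$. Copy these values along directed paths toward $Y$. Neither node is an ancestor of the other, so the copies reach no parent of $u$ or $v$.

Set $Y=g(q_1,q_2)s_1s_2$, with $g=0$ when $q_2$ is not an endpoint of $q_1$. Averaging over the coins and using (5) gives
$$
\mu=2\beta^2\,\mathrm{cut}(H)/n_H,
$$
where $n_H$ is the number of vertices of $H$. By Lemma 10, an additive error of $\beta^2/(100\,m\,n_H)$ is NP-hard. This proves both hardness claims in part (II).

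**Step 3 (keys on an open walk).** For an entangled pair, a separation in Definition 3 fails. Take a shortest open walk that witnesses the failure.

This walk avoids $A$. If $A$ is in the conditioning set, it could occur only as a collider, which is impossible for a root. Otherwise the conditioning set and one end of the walk are baseline. After leaving the baseline nodes, the walk has no collider available. It must then follow arrows, so it cannot reach $A$.

The $t\ge0$ colliders cut the walk into pieces numbered $0,\dots,t$. Each piece has one *top* vertex, from which all its arrows point away. Fix a cyclic group of size $\mathrm{poly}(|H|)$ that is large enough to encode the messages below.

To *install keys*, let the top of piece $i$ draw an independent uniform group element $k_i$. Every noncollider of that piece stores a copy. The collider between pieces $i-1$ and $i$ stores only $c_i=k_{i-1}-k_i$. Repeated visits to a node use separate coordinates.

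**Step 4 (an entangled pair in which neither node is an ancestor of the other).** Put $C=\mathrm{pa}(u)\cap\mathrm{pa}(v)$. The walk runs from $\mathrm{pa}(u)\setminus C$ to $\mathrm{pa}(v)\setminus C$, and by minimality its interior meets neither of these sets. All its vertices are ancestors of $\mathrm{pa}(u)\cup\mathrm{pa}(v)$, so it contains neither $u$ nor $v$.

If $t\ge1$, install keys with one change: the first collider draws $(q_1,q_2)$ as in (5) and stores only $(k_0-q_1,\,k_1-q_2)$. The vector $c$ of all collider values is uniform and independent of $(q_1,q_2)$. The parents of $u$ reveal exactly $(c,k_0)$, which is equivalent to $(c,q_1)$. The parents of $v$ reveal exactly $(c,k_t)$, which is equivalent to $(c,q_2)$.

If $t=0$, exchange $u$ and $v$ if necessary so that the top is not the endpoint in $\mathrm{pa}(v)$. The top draws $q_1$ and copies it toward $\mathrm{pa}(u)$. The next vertex on the other side draws $q_2$ given $q_1$, and copies only $q_2$ toward $\mathrm{pa}(v)$. The parents then reveal the same information as before, with $c$ empty.

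Let $u$ draw a coin $s_1$ and store $(q_1,s_1)$. Let $v$ draw a coin $s_2$ and store $(q_2,s_2)$. Copy both toward $Y$ as in Step 2, and set $Y=g(q_1,q_2)s_1s_2$. For any admissible ratios, averaging over the coins gives
$$
\mathbb E^0[Yr_ur_v]=\beta^2\,\mathbb E^0\big[g(q_1,q_2)\,\sigma_c(q_1)\,\sigma'_c(q_2)\big]\tag{6}
$$
for some functions with $|\sigma_c|,|\sigma'_c|\le1$. Every pair of sign functions of $q_1$ and $q_2$ is attainable. By (5), $\mu=\beta^2\,\mathrm{cut}(H)$.

**Step 5 (an entangled pair in which $u$ is an ancestor of $v$).** The walk runs from some $z\in\mathrm{fa}(u)\setminus\mathrm{fa}(v)$ to $Y$ and is open given $\mathrm{fa}(v)$. By minimality, its interior noncolliders avoid $\mathrm{fa}(u)$. Its colliders are parents of $v$, since a collider at $v$ would have a noncollider neighbour in $\mathrm{fa}(v)$.

Install keys. Then $z$ holds $k_0$ and some parent of $Y$ holds $k_t$. Choose a directed path $z\to w\to\cdots\to v$, taking $w=u$ if $z\ne u$. Note that $w\ne v$, because $z\notin\mathrm{fa}(v)$.

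Let $z$ also draw a message $M$. The node $w$ stores $c_0=M-k_0$, which is copied along the path to $v$. The node $v$ computes $\sum_{i=0}^tc_i=M-k_t$ and sends it along a directed path toward $Y$. This arrangement has three properties:

- the parents of $Y$ determine $M$;
- the parents of $v$ reveal only $c=(c_0,\dots,c_t)$, which is independent of $M$ under $P^0$;
- every key is a function of $(c,M)$.

We complete the instance in two cases.

*Case $z=u$.* Take $M=(q_1,s_1)$, where $q_1$ is a uniform edge and $s_1$ is an independent coin. The node $w$ also draws $q_2$ given $q_1$ and passes it to $v$. The node $v$ draws a coin $s_2$ and sends $(q_2,s_2)$ toward $Y$. Set $Y=g(q_1,q_2)s_1s_2$.

Now $r_u$ is a function of $(c,q_1,s_1)$, and $r_v$ is a function of $(c,q_2,s_2)$. Under $P^0$, the variables $c$, $(q_1,q_2)$, $s_1$ and $s_2$ are independent. Hence (6) holds, all sign functions are again attainable, and $\mu=\beta^2\,\mathrm{cut}(H)$.

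*Case $z\in\mathrm{pa}(u)$.* Take $M=(q_1,q_2,\xi)$, where $(q_1,q_2)$ is as in (5) and $\xi$ is an independent uniform sign. The node $u$ draws a coin $s_1$. Besides $c_0$, it stores and passes on only $s_1$, together with $q_1$ if $s_1=1$ or $q_2$ if $s_1=-1$. The node $v$ draws a coin $s_2$ and sends $(s_1,s_2)$ toward $Y$. Set
$$
Y=\xi s_2\big(\mathbf 1\{s_1=1\}-g(q_1,q_2)\,\mathbf 1\{s_1=-1\}\big).
$$

Fix $c$. The shifted mean of $s_2$ has the form $\beta\sigma(q_1)$ when $s_1=1$ and $\beta\sigma'(q_2)$ when $s_1=-1$, where $|\sigma|,|\sigma'|\le1$. Given $(c,M)$, the ratio $r_u$ is an admissible ratio for the coin $s_1$. Define
$$
h(x,y)=\mathbb E_\xi\max_{r\text{ admissible}}\xi\,\{r(1)x-r(-1)y\}.
$$
Since $c$ is independent of $M$,
$$
\mu\le\rho\beta\max_{\sigma,\sigma'}\mathbb E\,h\big(\sigma(q_1),\,g(q_1,q_2)\sigma'(q_2)\big).
$$
Equality holds, because $v$ can ignore $c$ and $u$ sees $M$.

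The function $h$ is convex, so the maximum is attained at sign functions. We have $h(1,1)=h(-1,-1)=\kappa$. Admissibility gives $2\Lambda^{-1}\le r(1)+r(-1)\le\Lambda+\Lambda^{-1}$. Hence $h(1,-1)=h(-1,1)=\gamma\kappa$ for a rational $\gamma=\gamma(\Lambda)\in[0,1/2]$. On signs, then, $h(x,y)=\kappa\{1+\gamma+(1-\gamma)xy\}/2$. By (5),
$$
\mu=\frac{\beta^2}{2}\big\{1+\gamma+(1-\gamma)\,\mathrm{cut}(H)\big\}.
$$

**Step 6 (conclusion).** Each node has boundedly many coordinates and boundedly many parents, so every instance has size $\mathrm{poly}(|H|)$. In Steps 4 and 5, Lemma 10 makes $\tau^+$ a known affine function of $\mathrm{cut}(H)$ with slope at least $\beta^2/(8m)$. An additive error of $\beta^2/(800m)$ is therefore NP-hard.

Finally, mix every kernel with a uniform distribution. By Proposition 6, a small enough constant mixing weight changes $\tau^+$ by at most $\beta^2/(4000m)$. The error $\varepsilon_0=\beta^2/(1000m)$ is then NP-hard for strictly positive kernels. For Step 2, a small enough weight of order $1/n_H$ serves the same purpose. ∎

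### A.3 Proof of Proposition 5

Order the shifted nodes topologically. Put $h_i=r_i-1$ and $L_i=\prod_{j\le i}r_j$, with $L_0=1$. Under $P^0$, given all earlier variables, $h_i$ has mean zero. Its conditional second moment is at most $\chi$, because $(\Lambda-r_i)(r_i-\Lambda^{-1})\ge0$. Thus $\mathbb E^0(L_i-1)^2\le(1+\chi)^i-1$.

The remainder
$$
L_m-1-\sum_ih_i=\sum_ih_i(L_{i-1}-1)
$$
is a sum of martingale differences. It has mean zero, and its second moment is at most
$$
\sum_{i=1}^m\chi\{(1+\chi)^{i-1}-1\}=(1+\chi)^m-1-m\chi .
$$
By Cauchy–Schwarz, $|\tau(r)-\tau^0-\sum_i\mathbb E^0[\tilde Yh_i]|$ is at most the stated bound for every admissible $r$. Maximizing over $r$ completes the proof. ∎

### A.4 Proofs of Proposition 6 and Corollary 7

Let $f,\hat f$ be corresponding rows, and let $r$ be admissible for $f$. Then $\|rf-r\hat f\|_1\le\Lambda\delta$, so the mass of $r\hat f$ differs from one by at most $\Lambda\delta$. Move $r$ monotonically toward the constant $\Lambda$ or $\Lambda^{-1}$ until that mass equals one. The resulting $\hat r$ is admissible for $\hat f$, and $\|rf-\hat r\hat f\|_1\le2\Lambda\delta$.

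Replacing the kernels one at a time changes the joint law by at most $2\Lambda|\mathcal V|\delta$ in $\ell_1$. Since $|\tilde Y|\le2$, the effect changes by at most $4\Lambda|\mathcal V|\delta$. Exchanging the roles of $f$ and $\hat f$ proves Proposition 6.

For Corollary 7, use the positive instances from Step 6 of Appendix A.2. Take $P^0$ as the trial law and its $X$-marginal as the target covariate law. Every parent configuration has probability at least $1/\mathrm{poly}(N)$. Polynomially many records therefore estimate all rows to any fixed accuracy with high probability, and Proposition 6 gives the first claim.

Such records can also be simulated from the instance in randomized polynomial time, with negligible error. A polynomial-time estimator would thus solve the NP-hard problem of Theorem 4(III) with bounded error probability. ∎
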